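\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}

\title{\bf Morse index selection by the step size in the semi-implicit method
of sphere-constrained high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which saddle points the semi-implicit scheme for index-$k$
sphere-constrained saddle dynamics computes when the step size $\tau$ is fixed.
Let the implicit part of the force be $-Ax$, where $A$ is symmetric positive
semidefinite with eigenvalues $\lambda_1\le\dots\le\lambda_d$. We exclude
transition windows for $1/\tau$ whose width depends only on the size of the
nonlinear part. Then a nondegenerate critical point is locally attracting if its
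Morse index is the number of $j\le k$ with $\tau(\lambda_j+\lambda_{j+1})<2$,
and otherwise it carries no linearly stable fixed point. For a nonlinear part of
any size, stability at a saddle point of index $p$ requires $\tau\lambda_p<1$.
For analytic energies whose critical points have invertible Hessians with simple
eigenvalues, and for all but countably many $\tau$, almost every run either
fails to converge or has a limit obeying these restrictions. If moreover
$\lambda_1-1/\tau$ exceeds ten times the size of the nonlinear part, almost every
run converges to a local minimizer, whatever $k$ is. Finally, given a bound on
the nonlinear part, we modify the scheme so that for every $\tau$ the locally
attracting nondegenerate critical points are exactly those of index $k$.

\medskip
\noindent{\bf Keywords }
Saddle point, Constrained saddle dynamics, Semi-implicit, Morse index, Inertia

\noindent{\bf 2000 MR Subject Classification } 37M05, 37N30, 65L20
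\end{abstract}

\section{Introduction}

High-index saddle dynamics \cite{YZZ} locates critical points of an energy with
a prescribed Morse index $k$. Its linearly stable steady states are index-$k$
saddle points, which allows a solution landscape to be assembled one index at a
time. The same holds for the sphere-constrained dynamics of Yin, Huang and Zhang
\cite{YHZ}. A typical application is the computation of excited states of
Bose--Einstein condensates \cite{LXY,YHZ}. There the force contains a stiff
linear part $-Ax$, such as a discrete Laplacian, which it is natural to treat
implicitly.

Zhang, Zhang and Zheng \cite{ZZZ} introduced a semi-implicit scheme for the
sphere-constrained dynamics and proved first-order accuracy on finite time
intervals for small step sizes. The explicit and the unconstrained counterparts
are analyzed in \cite{Z3c} and \cite{LuoSI}, and the experiments in \cite{LuoSI}
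show that the semi-implicit treatment tolerates much larger steps. Zhang, Zheng
and Zhu \cite{ZZZhu} deduced preservation of the index from error estimates for
an unconstrained finite element scheme, assuming that the exact trajectory
converges and that the discretization is fine enough. Local convergence at a
fixed step size is known for explicit schemes \cite{DuShi,HuGra,LZCZ}, where the
largest eigenvalue of the Hessian limits the step, and for a preconditioned
scheme that changes the metric \cite{pHiSD}. To our knowledge, the index of the
point found by the semi-implicit scheme has not been studied at the large step
sizes for which the scheme is intended.

We show that this index is determined by the step size $\tau$, and that $k$ only
caps it. Let $A$ be symmetric positive semidefinite with eigenvalues
$\lambda_1\le\dots\le\lambda_d$, and put
\begin{equation}\label{kappa}
\kappa(\tau):=\#\{1\le j\le k:\ \tau(\lambda_j+\lambda_{j+1})<2\}.
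\end{equation}
Consider a nondegenerate critical point at which the nonlinear part of the force
and its Jacobian have norms at most $\ell$. Suppose that $1/\tau$ is farther
than $4\ell$ from $-\lambda_1$ and from the midpoints
$(\lambda_j+\lambda_{j+1})/2$, $j\le k$. Then the point is locally attracting if
its index is $\kappa(\tau)$, and otherwise it carries no linearly stable fixed
point (Corollary \ref{stair}). Thus the largest step that computes index $k$
satisfies
$$
2/\tau=\lambda_k+\lambda_{k+1}+O(\ell),
$$
with an absolute constant, independently of the dimension $d$ and of the
stiffness $\lambda_d$. Beyond this threshold the scheme can still converge
linearly to an exact critical point, but one of lower index, so the residual
gives no warning. Under analyticity and nondegeneracy assumptions, and for all
but countably many $\tau$, we turn the instability statements into statements
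about almost every initial value. In the same setting we prove almost global
convergence to local minimizers when $1/\tau$ lies sufficiently far below
$\lambda_1$.

The proofs rest on the observation that the implicit solve is governed by the
symmetric matrix $R/\tau+A$, where $R$ is the reflection in the $k$ computed
directions. This matrix loses its negative eigenvalues as $\tau$ grows. We
combine the observation with an inertia argument for indefinite splittings due
to Wathen \cite{Wathen}, an indefinite version of the classical
Householder--John identity, and the saddle-avoidance method of \cite{Lee,MB}.

Section 2 recalls the scheme and puts it in symmetric form. Section 3 contains
auxiliary estimates, and Section 4 proves the main results. Section 5 gives a
modified scheme that keeps the index $k$ locally for all step sizes. Section 6
works out examples, and Section 7 lists what remains open.

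\section{Problem formulation and semi-implicit scheme}

Let $E\in C^3(\R^d)$, $F=-\nabla E$, $H=\nabla^2E$, $J=-H$ and
$1\le k\le d-1$. A \emph{state} is an orthonormal frame $z=(x,v_1,\dots,v_k)$.
The states form a compact manifold $\mathcal S$, and ``null'' and ``almost
every'' refer to its Riemannian volume. We write
$$
P=I-xx^\top,\qquad R=I-2\sum_{j=1}^kv_jv_j^\top,\qquad
r(x)=P\nabla E(x),\qquad \mu(x)=x^\top\nabla E(x).
$$
The sphere-constrained high-index saddle dynamics \cite{YHZ} is the flow on
$\mathcal S$ given by
\begin{equation}\label{dyn}
\frac{dx}{dt}=-Rr(x),\qquad
\frac{dv_i}{dt}=\Big(P-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i
+xv_i^\top F(x),\quad 1\le i\le k.
\end{equation}
The following assumption is in force in all sections.

\medskip
\noindent\textbf{Assumption A:} $F(x)=-Ax+\N(x)$, where $A$ is symmetric with
eigenvalues $0\le\lambda_1\le\dots\le\lambda_d$.
\medskip

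The Jacobian $\N'=A-H$ is symmetric. With the Euclidean norm and its operator
norm, we set
$$
\ell(x)=\max\{\|\N(x)\|,\|\N'(x)\|\},\qquad \bar\ell=\max_{\|x\|\le1}\ell(x).
$$
We also define the nondecreasing sequence of thresholds
\begin{equation}\label{theta}
\theta_0=-\lambda_1,\qquad
\theta_j=\frac{\lambda_j+\lambda_{j+1}}2\quad(1\le j\le k),\qquad
\theta_{k+1}=+\infty .
\end{equation}

One step $z\mapsto z^+=\Phi(z)$ of the semi-implicit scheme of \cite{ZZZ} reads
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
\tilde x&=x+\tau R\big(-A\tilde x+\N(x)\big)-\tau xx^\top F(x),
\qquad x^+=\tilde x/\|\tilde x\|,\\
\tilde v_i&=v_i+\tau(P^+-2W_iW_i^\top)J(x^+)\tilde v_i
-\tau v_iv_i^\top J(x^+)v_i+\tau x^+\tilde v_i^\top F(x^+),\\
v_i^+&=\Pi_i\tilde v_i/\|\Pi_i\tilde v_i\|,\qquad 1\le i\le k.
\end{aligned}
\right.
\end{equation}
Here $P^+=I-x^+(x^+)^\top$ and $W_i=(v_1^+,\dots,v_{i-1}^+)$. The projector
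$\Pi_i=P^+-W_iW_i^\top$ combines the vector transport with the Gram--Schmidt
step. Put $\omega=1/\tau$. Since $Rx=x$ and $R^2=I$, the two linear systems in
(\ref{scheme}) are equivalent to
\begin{align}
M(\tilde x-x)&=-r(x), & M&:=\omega R+A,\label{xstep}\\
B_i\tilde v_i&=\big(\omega+v_i^\top H(x^+)v_i\big)v_i, &
B_i&:=\omega I+(P^+-2W_iW_i^\top)H(x^+)+x^+\nabla E(x^+)^\top.\label{vstep}
\end{align}
As $x^\top r(x)=0$, we have
\begin{equation}\label{xMx}
x^\top M\tilde x=x^\top Mx=\omega+x^\top Ax\ge\omega,
\end{equation}
so $\tilde x\ne0$. We call $z$ \emph{admissible} if the step is well defined,
that is, if $M$ and all $B_i$ are invertible and all $\Pi_i\tilde v_i$ are
nonzero. The admissible states form an open set on which $\Phi$ is $C^1$. Orbits
are written $z_n=(x_n,v_{1,n},\dots,v_{k,n})=\Phi^n(z_0)$. A fixed point is by
definition admissible, and its \emph{multipliers} are the eigenvalues of $D\Phi$
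there. We call it \emph{linearly stable} if all multipliers have modulus at most
$1$, and \emph{unstable} otherwise.

Let $x$ be a \emph{critical point}, that is, $\|x\|=1$ and $r(x)=0$. Put
$T=x^\perp$, and denote by $X_T=PX|_T$ the compression of a matrix $X$ to $T$.
The Riemannian Hessian is
$$
S=H_T-\mu I .
$$
With $n_-$ and $n_0$ counting negative and zero eigenvalues, the index of $x$ is
$n_-(S)$, and $x$ is nondegenerate if $n_0(S)=0$. A \emph{steady state over $x$}
is a state $(x,v_1,\dots,v_k)$ in which every $v_i$ is an eigenvector of $H_T$.
We complete these vectors to an orthonormal basis $v_1,\dots,v_{d-1}$ of $T$
with $H_Tv_m=h_mv_m$. The steady state is \emph{ordered} if this can be done
with $h_1\le\dots\le h_{d-1}$, and then we always choose such a basis.
Inequalities between symmetric matrices are meant for quadratic forms.

\section{Auxiliary estimates}

We first compute the multipliers. At a steady state let $a=x^\top Ax$, $b=PAx$
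and
\begin{equation}\label{G}
G=\omega R_T+A_T-\frac{bb^\top}{\omega+a}.
\end{equation}
This is the Schur complement in $M$ of the positive entry $x^\top Mx$. Hence
$n_-(G)=n_-(M)$, and $G$ is invertible if and only if $M$ is, in which case
$(M^{-1})_T=G^{-1}$.

\begin{lem}\label{mult}
The fixed points of $\Phi$ are the admissible steady states. A steady state is
admissible if and only if
\begin{equation}\label{adm}
\det G\ne0,\qquad \omega+\mu\ne0,\qquad \omega+h_m\ne0\ \ (1\le m<d),\qquad
\omega\ne h_m\ \ (1\le m<k).
\end{equation}
Its multipliers are then the eigenvalues of $I-G^{-1}S$ together with the
numbers
\begin{equation}\label{vmult}
\frac{\omega+h_i}{\omega+h_m},\qquad 1\le i\le k,\quad i<m<d.
\end{equation}
\end{lem}

\begin{proof}
If $x^+=x$, then (\ref{xMx}) gives $\tilde x=x$ and hence $r(x)=0$. Conversely,
$r(x)=0$ gives $x^+=x$ whenever $M$ is invertible.

Suppose now that $x^+=x$ is critical, and that $v_j^+=v_j$ is an eigenvector of
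$H_T$ for each $j<i$. Since $\nabla E(x)=\mu x$, we have
$x^\top B_i=(\omega+\mu)x^\top$. Moreover $B_i$ acts as $\omega I-H_T$ on
$\operatorname{span}\{v_j\}_{j<i}$ and as $\omega I+H_T$ on the range $T_i$ of
$\Pi_i$, and both spaces are invariant. If $B_i$ is invertible, it follows that
\begin{equation}\label{inv}
\tilde v_i=(\omega+v_i^\top Hv_i)\big((\omega I+H_T)|_{T_i}\big)^{-1}v_i\in T_i .
\end{equation}
This is a nonzero multiple of $v_i$ exactly when $v_i$ is an eigenvector, and
then $\tilde v_i=v_i$. Induction on $i$ proves the first two assertions.

Let $z_*$ be a fixed point, and let $\mathcal S_i$ consist of the states that
share $x,v_1,\dots,v_{i-1}$ with $z_*$. By the above, the submanifolds
$\mathcal S\supset\mathcal S_1\supset\dots\supset\mathcal S_{k+1}=\{z_*\}$ are
invariant near $z_*$, so $D\Phi(z_*)$ is block triangular. Since $r$ vanishes at
$x$ and has derivative $S$ along $T$, (\ref{xstep}) shows that the first
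diagonal block is $I-(M^{-1})_TS=I-G^{-1}S$. The block belonging to $v_i$ is the
derivative of the normalization of (\ref{inv}) on the unit sphere of $T_i$. It
multiplies $v_m$, $m>i$, by (\ref{vmult}).
\end{proof}

For invertible $S$, the assertion about $S$ in the next lemma is Wathen's
observation \cite{Wathen}. We apply the same idea a second time, at the
multiplier $-1$.

\begin{lem}\label{inertia}
Let $G$ and $S$ be symmetric and let $G$ be invertible. If $I-G^{-1}S$ has
spectral radius at most $1$, then
$$
n_-(X)\le n_-(G)\le n_-(X)+n_0(X)\qquad\text{for }X=S\text{ and for }X=2G-S .
$$
\end{lem}

\begin{proof}
The matrix $G^{-1}S$ has no real eigenvalue outside $[0,2]$. In both cases
$X+tG$ is therefore invertible for all $t>0$, and its inertia does not depend on
$t$. For large $t$ it is the inertia of $G$. Letting $t\downarrow0$ gives the
claim.
\end{proof}

The next estimates contain no norm of $A$, because at a critical point the
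tangential part of $Ax$ is balanced by the nonlinear term.

\begin{lem}\label{pert}
Consider a steady state over $x$, and let $\ell=\ell(x)$ and
$\hat H=\mu xx^\top+PHP$.

{\rm(i)} We have $\|\hat H-A\|\le2\ell$. The $j$-th smallest of the numbers
$\mu,h_1,\dots,h_{d-1}$ differs from $\lambda_j$ by at most $2\ell$, and all of
them are at least $\lambda_1-\ell$.

{\rm(ii)} If $\omega+\lambda_1\ge\ell$, there is a symmetric $\Delta$ with
$-2\ell I\le\Delta\le\ell I$ such that
\begin{equation}\label{Z}
G-S=\omega R_T+\mu I+\Delta,\qquad Z:=2G-S=2\omega R_T+H_T+\mu I+2\Delta .
\end{equation}
\end{lem}

\begin{proof}
From $Ax-\N(x)=\mu x$ we get $b=P\N(x)$ and $\mu=a-x^\top\N(x)$. Thus
$$
A-\hat H=\big[(x^\top\N(x))\,xx^\top+P\N'(x)P\big]+\big[xb^\top+bx^\top\big],
$$
and each bracket has norm at most $\ell$. The eigenvalues of $\hat H$ are
$\mu,h_1,\dots,h_{d-1}$, so Weyl's inequality applies. The lower bound follows
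from $a\ge\lambda_1$ and $H\ge(\lambda_1-\ell)I$.

Inserting $A_T=S+\mu I+\N'(x)_T$ in (\ref{G}) gives (\ref{Z}) with
$\Delta=\N'(x)_T-bb^\top/(\omega+a)$. The bounds on $\Delta$ follow from
$\|b\|^2/(\omega+a)\le\ell^2/(\omega+\lambda_1)\le\ell$.
\end{proof}

When $H_T$ has multiple eigenvalues, the steady states need not be isolated. We
handle this with a standard fact.

\begin{lem}\label{normal}
Let $\mathcal M$ be a smooth submanifold of fixed points of a $C^1$ map. Suppose
that at $z_*\in\mathcal M$ the multiplier $1$ has algebraic multiplicity
$\dim\mathcal M$ and all other multipliers have modulus less than $1$. Then
every orbit starting near $z_*$ is defined for all $n$ and converges to a point
of $\mathcal M$.
\end{lem}

\begin{proof}
Take coordinates $(y,w)$ centered at $z_*$ with $\mathcal M=\{w=0\}$. The map
fixes every $(y,0)$, and $\partial w^+/\partial w$ has spectral radius less than
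$1$ at the origin. In a suitable norm the mean value theorem gives
$\|w^+\|\le q\|w\|$ and $\|y^+-y\|\le Q\|w\|$ near the origin, with constants
$q<1$ and $Q$. Summing the geometric series shows that orbits starting close
enough stay in this neighborhood and converge.
\end{proof}

\section{Index analysis for semi-implicit scheme}

\subsection{Necessary conditions for stability}

\begin{thm}\label{nec}
Let $\tau>0$, and consider a linearly stable fixed point of (\ref{scheme}) over
a critical point $x$ of index $p$. Put $\nu=n_-(\omega R+A)$ and $\ell=\ell(x)$.
Then
\begin{equation}\label{law}
p\le\nu\le p+n_0(S),\qquad \nu\le\min\big\{k,\ \#\{j:\tau\lambda_j<1\}\big\}.
\end{equation}
In particular $\tau\lambda_p<1$ if $p\ge1$, and $\nu=p$ if $x$ is nondegenerate.
If in addition $1/\tau+\lambda_1>\ell$, then
\begin{equation}\label{window}
\theta_\nu-4\ell\le1/\tau\le\theta_{\nu+1}+4\ell .
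\end{equation}
\end{thm}

\begin{proof}
Since $\nu=n_-(G)$, Lemmas \ref{mult} and \ref{inertia} give the first part of
(\ref{law}), and also
\begin{equation}\label{Zin}
n_-(Z)\le\nu\le n_-(Z)+n_0(Z),\qquad Z=2G-S .
\end{equation}
The form $M$ is positive definite on $\{v_1,\dots,v_k\}^\perp$, and
$M\ge A-\omega I$. This gives the second part of (\ref{law}).

Now let $\omega+\lambda_1>\ell$. All $\omega+h_m$ are positive by Lemma
\ref{pert}(i), so (\ref{vmult}) forces the steady state to be ordered. By
(\ref{law}) we have $h_\nu\le\mu\le h_{\nu+1}$. Lemma \ref{pert}(i) then yields
\begin{equation}\label{three}
|h_\nu-\lambda_\nu|\le2\ell,\qquad|\mu-\lambda_{\nu+1}|\le2\ell,\qquad
|h_{\nu+1}-\lambda_{\nu+2}|\le2\ell,
\end{equation}
where statements involving $h_0$ or $h_d$ are omitted.

If $\nu\ge1$, the $\nu$-th smallest eigenvalue of $Z$ is nonpositive by
(\ref{Zin}). By (\ref{Z}) we have $Z\ge H_T+(\mu-2\omega-4\ell)I$, and so
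$$
0\ge h_\nu+\mu-2\omega-4\ell\ge2\theta_\nu-2\omega-8\ell .
$$
If $\nu<k$, then by (\ref{Zin}) the form $Z$ is not negative definite on
$\operatorname{span}\{v_1,\dots,v_{\nu+1}\}$. On this space $R=-I$, and so
$$
0\le h_{\nu+1}+\mu-2\omega+2\ell\le2\theta_{\nu+1}-2\omega+6\ell .
$$
The left inequality in (\ref{window}) for $\nu=0$ and the right one for $\nu=k$
hold by (\ref{theta}).
\end{proof}

\subsection{Local convergence}

Up to the terms $4\ell$, condition (\ref{window}) is also sufficient. We need no
separation of the eigenvalues of $S$ from each other.

\begin{thm}\label{suff}
Let $x_*$ be a nondegenerate critical point of index $p\le k$. Put
$\ell=\ell(x_*)$ and $\gamma=\|S^{-1}\|^{-1}$, and assume that
$$
\varepsilon:=\min\{1/\tau-\theta_p,\ \theta_{p+1}-1/\tau\}-4\ell>0 .
$$
Then every ordered steady state over $x_*$ is a linearly stable fixed point of
(\ref{scheme}). All orbits starting near it are defined for all $n$, converge to
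ordered steady states over $x_*$, and satisfy
\begin{equation}\label{rate}
\limsup_{n\to\infty}\|x_n-x_*\|^{1/n}\le
\Big(1+\frac{2\varepsilon\gamma}{\Lambda^2}\Big)^{-1/2},\qquad
\Lambda:=1/\tau+\lambda_{p+1}+4\ell .
\end{equation}
\end{thm}

\begin{proof}
Fix an ordered steady state over $x_*$. Since $\theta_p\ge-\lambda_1$, we have
$\omega+\lambda_1\ge4\ell+\varepsilon$. Thus (\ref{Z}) holds, and
(\ref{three}) holds with $\nu=p$. Let $T_-$ and $T_+$ be spanned by the $v_m$
with $m\le p$ and $m>p$, respectively. Let $\Sigma=\pm I$ on $T_\pm$, so that
$|S|=\Sigma S$.

For a unit vector $w\in T_-$ we have $Rw=-w$, and hence
$$
w^\top Zw\le h_p+\mu-2\omega+2\ell\le2\theta_p-2\omega+6\ell\le-2\varepsilon .
$$
On $T_+$ the matrix $Z-2\Delta$ is diagonal in the basis $\{v_m\}$. Its entries
are at least $2\theta_{p+1}-4\ell-2\omega$ for $p<m\le k$, and at least
$2\omega+2\lambda_1-2\ell$ for $m>k$. Both bounds are at least
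$4\ell+2\varepsilon$, so $w^\top Zw\ge2\varepsilon$ for unit vectors
$w\in T_+$. For $w=w_-+w_+$ with $w_\pm\in T_\pm$, the cross terms in
$w^\top\Sigma Zw$ cancel by the symmetry of $Z$. Therefore
\begin{equation}\label{coerc}
w^\top\Sigma Zw=w_+^\top Zw_+-w_-^\top Zw_-\ge2\varepsilon\|w\|^2 .
\end{equation}

We next verify (\ref{adm}). For $w\ne0$ we have
$2w^\top\Sigma Gw=w^\top\Sigma Zw+w^\top|S|w>0$, so $G$ is invertible. The
numbers $\omega+\mu$ and $\omega+h_m$ are positive by Lemma \ref{pert}(i).
Finally,
$$
h_m\le\frac{h_p+\mu}2\le\theta_p+2\ell<\omega\quad(m\le p),\qquad
h_m\ge\frac{h_{p+1}+\mu}2\ge\theta_{p+1}-2\ell>\omega\quad(p<m\le k).
$$

Put $\|\delta\|_*^2=\delta^\top|S|\delta$ on $T$. Given $\delta\in T$, let
$w=G^{-1}S\delta$ and $\delta^+=\delta-w$. Since $|S|\delta=\Sigma Gw$,
(\ref{coerc}) gives
$$
\|\delta\|_*^2-\|\delta^+\|_*^2=2w^\top|S|\delta-w^\top|S|w
=w^\top\Sigma Zw\ge2\varepsilon\|w\|^2 .
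$$
On the other hand $S\delta^+=(G-S)w$, and
$\|G-S\|\le\omega+|\mu|+2\ell\le\Lambda$ by (\ref{Z}). Hence
$\|\delta^+\|_*^2\le\|S\delta^+\|^2/\gamma\le\Lambda^2\|w\|^2/\gamma$. The two
estimates together give
\begin{equation}\label{contr}
\|I-G^{-1}S\|_*\le(1+2\varepsilon\gamma/\Lambda^2)^{-1/2}<1 .
\end{equation}

The ordered steady states over $x_*$ form one orbit $\mathcal M$ of the compact
group of orthogonal maps of $T$ commuting with $S$, so $\mathcal M$ is a smooth
submanifold. Choosing $v_1,\dots,v_k$ in succession shows that
$$
\dim\mathcal M=\#\{(i,m):\ i\le k,\ i<m<d,\ h_m=h_i\}.
$$
This is the number of multipliers (\ref{vmult}) equal to $1$, and the others in
(\ref{vmult}) lie in $(0,1)$. Together with (\ref{contr}), this gives linear
stability and allows us to apply Lemma \ref{normal}.

Along an orbit converging to a point of $\mathcal M$, let $\delta_n$ be the
projection of $x_n-x_*$ onto $T$. By (\ref{xstep}),
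$\delta_{n+1}=(I-G^{-1}S)\delta_n+o(\|\delta_n\|)$, with $G$ taken at the limit
state. Now (\ref{contr}) implies (\ref{rate}).
\end{proof}

\begin{cor}\label{stair}
Let $x_*$ be a nondegenerate critical point, and suppose that
$|1/\tau-\theta_j|>4\ell(x_*)$ for $0\le j\le k$. If the index of $x_*$ is the
number $\kappa(\tau)$ in (\ref{kappa}), then the conclusions of Theorem
\ref{suff} hold. Otherwise every fixed point over $x_*$ is unstable.
\end{cor}

\begin{proof}
With $\kappa=\kappa(\tau)$ and $\ell=\ell(x_*)$, the hypothesis gives
$\theta_\kappa+4\ell<\omega<\theta_{\kappa+1}-4\ell$ and
$\omega+\lambda_1>4\ell$. So Theorem \ref{suff} applies to the index $\kappa$.
Since $\theta_j$ is nondecreasing, every other index violates (\ref{law}) or
(\ref{window}).
\end{proof}

\subsection{Almost every initial value}

We now show that unstable fixed points are almost never reached, following the
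strategy used for gradient descent in \cite{Lee,MB}. An additional difficulty
here is that $\tilde x$ has poles as a function of $\tau$, across which $x^+$
can jump to its antipode. We therefore follow both signs of the retraction.

\begin{lem}\label{luzin}
Let $E$ be real analytic. For all $\tau$ outside a countable set, almost every
state is admissible and the preimage under $\Phi$ of every null set is null.
\end{lem}

\begin{proof}
Fix $z\in\mathcal S$ and let $\tau$ range over $\R$. The vector
$\tilde x(\tau)=x-\tau(R+\tau A)^{-1}r(x)$ is rational in $\tau$. The real zeros
and poles of $\|\tilde x\|^2$ have even order. Hence this function has a square
root $\rho(\tau)$ that is meromorphic on $\R$, with $\rho(0)=1$. The unit vector
$\xi=\tilde x/\rho$ is meromorphic and bounded, and thus analytic on $\R$.

For each fixed sign, carry out (\ref{scheme}) with $x^+=\pm\xi(\tau)$, and put
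$$
\Psi=\big(x^+,\,v_1^+(v_1^+)^\top,\dots,v_k^+(v_k^+)^\top\big).
$$
At any given $\tau>0$ that is not a pole, one of the two signs gives the actual
step. The derivative of $x^+$ with respect to $z$ is
$\pm\rho^{-1}(I-\xi\xi^\top)D_z\tilde x$, which is meromorphic in $\tau$. The
projector $v_i^+(v_i^+)^\top$ is a rational expression in $\tau$, $z$, $x^+$,
$\nabla E(x^+)$, $H(x^+)$ and the preceding projectors. By the chain rule,
\begin{equation}\label{list}
\det(R+\tau A),\ \ \det(\tau B_1),\ \ \|\Pi_1\tilde v_1\|^2,\ \dots,\
\det(\tau B_k),\ \ \|\Pi_k\tilde v_k\|^2,\ \ \det(D_z\Psi^\top D_z\Psi)
\end{equation}
are successively meromorphic in $\tau$, provided that none of the preceding ones
vanishes identically. At $\tau=0$ we have $\tau B_i=I$ and
$\Pi_i\tilde v_i=v_i$, and $\Psi=(\pm x,v_1v_1^\top,\dots,v_kv_k^\top)$ is an
immersion. So for both signs all functions in (\ref{list}) are nonzero at
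$\tau=0$. Consequently there is a countable set $\mathcal T_z$ such that $z$ is
admissible and $D\Phi(z)$ is invertible for all positive
$\tau\notin\mathcal T_z$.

Let $\mathcal T$ be the union of the $\mathcal T_z$ over a countable dense set
of states, and fix $\tau\notin\mathcal T$. For the actual step, each function in
(\ref{list}) is analytic in $z$ on the open set where the preceding ones are
nonzero, and it is nonzero on a dense subset. Its zero set is therefore null.
Thus $\Phi$ is a local diffeomorphism on an open set of full measure, which
proves the lemma.
\end{proof}

Under the following assumption, convergence of $x_n$ implies convergence of the
directions.

\medskip
\noindent\textbf{Assumption B:} $E$ is real analytic, and at every critical
point $S$ is invertible and has simple eigenvalues.
\medskip

We use the matrix form of Poincar\'e's theorem on recurrences \cite{MN}. It
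states that if $C_n\to C$, the eigenvalues of $C$ have pairwise distinct moduli,
and $y_n=C_ny_{n-1}\ne0$ for all large $n$, then the line spanned by $y_n$
converges to an eigenline of $C$.

\begin{lem}\label{frame}
Under Assumption B, the following holds for all but finitely many $\tau$. If an
orbit is defined for all $n$ and $x_{n+1}-x_n\to0$, then $z_n$ converges to a
fixed point.
\end{lem}

\begin{proof}
There are finitely many steady states. By (\ref{adm}), and because
$\det(R+\tau A)$ is a nonzero polynomial, we may exclude finitely many $\tau$
and assume that all steady states are admissible. Excluding finitely many more,
we may assume that at each critical point the numbers $|\omega+h_m|$ are
pairwise distinct.

The matrices $M_n$ at $z_n$ are bounded, and (\ref{xMx}) gives
$$
\frac1{\|\tilde x_{n+1}\|}
=1+\frac{x_n^\top M_n(x_{n+1}-x_n)}{x_n^\top M_nx_n}\to1 .
$$
Hence $r(x_n)=M_n(x_n-\tilde x_{n+1})\to0$. The critical points are finite in
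number and the increments tend to zero, so $x_n$ converges to a critical point.

Suppose that $v_{1,n},\dots,v_{i-1,n}$ converge to eigenvectors of $H_T$ at this
point. Then the matrices $B_{i,n}$ and $\Pi_{i,n}$ used to compute $v_{i,n}$
converge to the matrices $B_i$ and $\Pi_i$ of a steady state, and $B_i$ is
invertible. For large $n$, the projector $\Pi_i$ maps the range of $\Pi_{i,n}$
bijectively onto $T_i$. The inverse $L_n$ of this bijection tends to the
inclusion of $T_i$ in $\R^d$. By (\ref{vstep}), the nonzero vector
$y_n=\Pi_iv_{i,n}$ is a multiple of $C_ny_{n-1}$, where
$$
C_n=\Pi_i\Pi_{i,n}B_{i,n}^{-1}L_{n-1}\to\big((\omega I+H_T)|_{T_i}\big)^{-1}.
$$
By Poincar\'e's theorem, the line spanned by $v_{i,n}=L_ny_n$ converges to the
line spanned by a unit eigenvector $u$. The limiting step (\ref{inv}) fixes both
$u$ and $-u$, so $v_{i,n}-v_{i,n-1}\to0$ and $v_{i,n}$ converges. Induction on
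$i$ and Lemma \ref{mult} finish the proof.
\end{proof}

\begin{thm}\label{ae}
Let $E$ be real analytic. For all $\tau$ outside a countable set and almost
every $z_0\in\mathcal S$, the orbit is defined for all $n$ and has the following
properties.

{\rm(i)} If $z_n$ converges to an admissible state, this state is a linearly
stable fixed point, so that Theorem \ref{nec} applies to it.

{\rm(ii)} If Assumption B holds and $x_n\to x_*$, then $x_*$ is a critical point
of index at most $\min\{k,\#\{j:\tau\lambda_j<1\}\}$. If moreover
$|1/\tau-\theta_j|>4\ell(x_*)$ for $0\le j\le k$, its index is exactly
$\kappa(\tau)$.
\end{thm}

\begin{proof}
Take $\tau$ as in Lemma \ref{luzin}. Then almost every orbit is defined for all
$n$.

At an unstable fixed point, split the tangent space as $X^u\oplus X^c$ according
to the multipliers of modulus $>1$ and $\le1$. Choose norms and numbers
$1<\alpha<\beta$ such that $\|D\Phi\,u\|\ge\beta\|u\|$ on $X^u$ and
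$\|D\Phi\,w\|\le\alpha\|w\|$ on $X^c$. On a small bounded coordinate
neighborhood $\mathcal U$, the nonlinear part of $\Phi$ has Lipschitz constant
at most $\eta=(\beta-\alpha)/3$ in the norm $\max\{\|u\|,\|w\|\}$. Suppose that
two orbits stay in $\mathcal U$ and that their difference $(u,w)$ satisfies
$\|u\|>\|w\|$. Then
$$
\|u^+\|\ge(\beta-\eta)\|u\|>(\alpha+\eta)\|u\|\ge\|w^+\| ,
$$
so the difference grows geometrically, which is impossible. Hence the points
whose orbits stay in $\mathcal U$ form a Lipschitz graph over a subset of $X^c$,
which is a null set.

Countably many such neighborhoods cover all unstable fixed points, and an orbit
converging to an unstable fixed point eventually stays in one of them. By Lemma
\ref{luzin}, the initial values of these orbits form a null set. An admissible
limit is a fixed point by continuity, so (i) follows. Part (ii) follows from
(i), Lemma \ref{frame}, Theorem \ref{nec} and Corollary \ref{stair}.
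\end{proof}

\subsection{Energy dissipation}

For $\tau\lambda_1\ge1$, Theorem \ref{nec} leaves only the index $0$. With a
margin for the nonlinear part, the scheme becomes a descent method on the whole
sphere.

\begin{thm}\label{descent}
Suppose that $\lambda_1-1/\tau>10\bar\ell$. Then for every $k$ and every state
the matrix $M$ is positive definite, and
\begin{equation}\label{diss}
E(x^+)\le E(x)-\tfrac18(\lambda_1-1/\tau)\|x^+-x\|^2 .
\end{equation}
If Assumption B holds, then for all but countably many such $\tau$ and almost
every $z_0$, the sequence $x_n$ converges to a local minimizer of $E$ on the
sphere.
\end{thm}

\begin{proof}
The matrices $R$ and $R-2xx^\top$ are symmetric and orthogonal. Hence both $M$
and $M':=M-2\omega xx^\top$ are at least $A-\omega I\ge(\lambda_1-\omega)I$.
Write $\N=\N(x)$ and
$$
e=x^+-x,\quad s=1/\|\tilde x\|,\quad \alpha=\omega+x^\top Ax,\quad
\beta=e^\top P\N=(x^+)^\top P\N,\quad q=e^\top M'e .
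$$
Then
$$
x^\top e=-\tfrac12\|e\|^2,\qquad \alpha>2\omega+10\bar\ell,\qquad
|\beta|\le\bar\ell\min\{1,\|e\|\},\qquad
q\ge(\lambda_1-\omega)\|e\|^2\ge10\bar\ell\|e\|^2 .
$$
Equation (\ref{xstep}) takes the form $Mx^+=s(\alpha x+P\N)$. Expanding
$e^\top Me$ with this identity gives
\begin{equation}\label{sid}
\alpha(1-s)=e^\top Me+\tfrac12s\alpha\|e\|^2-s\beta .
\end{equation}
In particular $s\le\alpha/(\alpha-\bar\ell)\le10/9$. We multiply (\ref{sid}) by
$-\beta/\alpha$ and use $0\le e^\top Me\le q+\alpha\|e\|^2$ to obtain
\begin{equation}\label{sb}
(s-1)\beta\le\frac{\bar\ell}{\alpha}\,e^\top Me+\frac{s\bar\ell}2\|e\|^2
+\frac{s\bar\ell^2}{\alpha}\|e\|^2\le\frac q{10}+\frac53\bar\ell\|e\|^2 .
\end{equation}

Next, $M'x^+=\eta x+sP\N$ with $\eta=s\alpha-2\omega x^\top x^+$. We claim that
$\eta>0$. This is clear if $x^\top x^+\le0$. Otherwise it follows from
$$
\eta\,x^\top x^+=(x^+)^\top M'x^+-s\beta
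\ge\lambda_1-\omega-\tfrac{10}9\bar\ell>0 .
$$
Since $x^\top M'x=x^\top Ax-\omega$ and $M'\ge A-\omega I$, we obtain
\begin{align*}
\tfrac12(x^+)^\top Ax^+-\tfrac12x^\top Ax
&\le\tfrac12(x^+)^\top M'x^+-\tfrac12x^\top M'x=e^\top M'x^+-\tfrac12q\\
&=-\tfrac12\eta\|e\|^2+s\beta-\tfrac12q\le s\beta-\tfrac12q .
\end{align*}
The function $U(x)=E(x)-\frac12x^\top Ax$ has gradient $-\N(x)$. Taylor's
formula in the unit ball gives
$$
U(x^+)-U(x)\le-\beta-(x^\top\N)(x^\top e)+\tfrac12\bar\ell\|e\|^2
\le-\beta+\bar\ell\|e\|^2 .
$$
Adding the last two estimates and using (\ref{sb}), we find
$$
E(x^+)-E(x)\le-\tfrac25q+\tfrac83\bar\ell\|e\|^2\le-\tfrac2{15}q ,
$$
which implies (\ref{diss}).

As $E$ is bounded on the sphere, (\ref{diss}) gives $x_{n+1}-x_n\to0$ along
every infinite orbit. Under Assumption B, and outside a countable set of step
sizes, Lemma \ref{frame} and Theorem \ref{ae} show that almost every orbit is
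infinite and that $x_n$ converges to a critical point of index $0$. This point
is nondegenerate, so it is a local minimizer.
\end{proof}

\section{An index-preserving modification}

The index is lost because the reflection sits inside the implicit solve. We move
it outside and solve with a positive definite matrix instead. Our choice is a
smoothed absolute value preconditioner in the sense of Vecharynski and Knyazev
\cite{VK}; see \cite{pHiSD} for other positive definite preconditioners in
saddle dynamics. For a parameter $\sigma>0$, define
\begin{equation}\label{mod}
\left\{
\begin{aligned}
&\Omega(x)(\tilde x-x)=-Rr(x),\qquad
\Omega(x):=\omega I+\big((A-\mu(x)I)^2+4\sigma^2I\big)^{1/2},\\
&\big((\omega+\sigma)I+P^+H(x^+)P^+\big)\tilde v_i=\omega v_i,
\qquad 1\le i\le k,
\end{aligned}
\right.
\end{equation}
with $x^+$ and $v_i^+$ obtained as in (\ref{scheme}). The matrix $\Omega(x)$ is
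diagonal in any eigenbasis of $A$, so it is cheap to invert in a spectral
discretization. The multiplier terms in the direction equations are omitted, as
in \cite{Und}.

The scheme is consistent with (\ref{dyn}). Indeed, $x^+=x-\tau Rr(x)+O(\tau^2)$,
and the component of $v_i^+-v_i$ orthogonal to $x,v_1,\dots,v_i$ is that of
$\tau J(x)v_i$ up to $O(\tau^2)$. Orthonormality determines the remaining
components to the same order.

\begin{thm}\label{cure}
Let $\tau>0$ be arbitrary, let $x_*$ be a nondegenerate critical point with
$\ell(x_*)\le\sigma$, and put $\gamma=\|S^{-1}\|^{-1}$. The fixed points of
(\ref{mod}) with $x=x_*$ are the steady states over $x_*$. If the index of $x_*$
is not $k$, they are all unstable. If it is $k$, every orbit starting near an
ordered steady state over $x_*$ converges to such a state, and
\begin{equation}\label{rate2}
\limsup_{n\to\infty}\|x_n-x_*\|^{1/n}\le1-\frac{\gamma}{2\gamma+4\sigma+1/\tau}.
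\end{equation}
\end{thm}

\begin{proof}
At $x_*$ both matrices in (\ref{mod}) are positive definite, since
$H\ge-\sigma I$. The proof of Lemma \ref{mult} applies with (\ref{inv}) replaced
by $\tilde v_i=\omega((\omega+\sigma)I+H_T)^{-1}v_i$. It identifies the fixed
points. It also shows that the multipliers are the ratios (\ref{vmult}) with
$\omega+\sigma$ in place of $\omega$, together with the eigenvalues of
$$
I-KR_TS,\qquad K:=(\Omega^{-1})_T>0 .
$$
The matrix $R_TS$ is symmetric and invertible, with eigenvalues $\mu-h_m$ for
$m\le k$ and $h_m-\mu$ for $m>k$. If the index is not $k$, one of them is
negative. By Sylvester's law of inertia $KR_TS$ then has a negative eigenvalue,
which gives a multiplier greater than $1$.

If the index is $k$ and the steady state is ordered, then $R_TS=|S|$. Put
$X=A-\mu I$ and $\hat S=\hat H-\mu I$. The matrix $\hat S$ vanishes on $x_*$ and
equals $S$ on $T$. Lemma \ref{pert}(i) gives $\|\hat S-X\|\le2\sigma$, and
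therefore
$$
\tfrac12\hat S^2\le X^2+4\sigma^2I\le2\hat S^2+12\sigma^2I .
$$
The square root is operator monotone, so
$\omega I+|\hat S|/\sqrt2\le\Omega\le(\omega+4\sigma)I+2|\hat S|$. Inverting and
compressing to $T$ yields
$$
\big((\omega+4\sigma)I+2|S|\big)^{-1}\le K\le\sqrt2\,|S|^{-1}.
$$
The matrix $K|S|$ is self-adjoint for the inner product defined by $|S|$, and
its eigenvalues thus lie in $[\gamma/(2\gamma+4\sigma+\omega),\sqrt2\,]$. Since
$\sqrt2-1<1/2$, the norm $\|I-K|S|\|_*$ is at most the right-hand side of
(\ref{rate2}). The last two paragraphs of the proof of Theorem \ref{suff} now
apply with $I-K|S|$ in place of $I-G^{-1}S$.
\end{proof}

The bound (\ref{rate2}) depends on $A$, $d$ and $k$ only through $\gamma$. It
concerns $x_n$; the directions may converge more slowly.

\section{Examples}

All statements in this section are derived from the formulas above; they are not
the output of simulations.

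\medskip
\noindent\textbf{Example 1 (quadratic energy).} Let $\N=0$, and let the
$\lambda_j$ be distinct with unit eigenvectors $e_j$. The critical point
$e_{p+1}$ has index $p$. For $p\le k$, at an admissible ordered steady state the
matrix $I-G^{-1}S$ has the eigenvalues
$$
\frac{\lambda_{p+1}-\omega}{\lambda_m-\omega}\quad(m\le k+1,\ m\ne p+1),\qquad
\frac{\lambda_{p+1}+\omega}{\lambda_m+\omega}\quad(m>k+1).
$$
So (\ref{scheme}) selects, among $\lambda_1,\dots,\lambda_{k+1}$, the eigenvalue
nearest to $1/\tau$. This agrees with Corollary \ref{stair}, whose windows
shrink to points here.

\medskip
\noindent\textbf{Example 2 (width of the windows).} Let $d=2$, $k=1$,
$A=\operatorname{diag}(\lambda_1,\lambda_2)$ and
$\N(x)=\operatorname{diag}(c,-c)x$ with $2|c|<\lambda_2-\lambda_1$. At the
index-1 point $e_2$ we have $\ell=|c|$, $G=\lambda_1-\omega$ and
$S=\lambda_1-\lambda_2-2c$. The multiplier $1-S/G$ has modulus less than $1$
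exactly when $\omega>\theta_1+c$. Hence the constant $4$ in (\ref{window}) and
in the definition of $\varepsilon$ cannot be replaced by any number less than
$1$.

\medskip
\noindent\textbf{Example 3 (a semilinear eigenvalue problem).} Let
$$
E(x)=\frac12\int_0^1\big(u'(s)^2-\cos u(s)\big)\,ds,\qquad
u(s)=\sqrt2\sum_{j=1}^dx_j\sin(j\pi s).
$$
Then $\lambda_j=\pi^2j^2$, $\theta_j=\pi^2(j^2+j+\frac12)$ for $1\le j\le k$,
and $\bar\ell\le\frac12$ for every $d$. By Lemma \ref{pert}(i), the eigenvalues
of $\hat H$ at any critical point lie within $1$ of the numbers $\pi^2j^2$. They
are therefore distinct, and Assumption B holds. Since $E$ is even, the mod $2$
Morse inequalities on projective space provide critical points of every index
$0,\dots,d-1$.

Corollary \ref{stair} applies whenever $|1/\tau-\theta_j|>2$ for all $j$, and
gives Table \ref{tab}. For instance, with $\tau=10^{-2}$ and any $k\ge2$, the
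index-2 saddle points are locally attracting and all fixed points over other
critical points are unstable. By Theorem \ref{descent}, for all but countably
many $\tau\ge1/4$ almost every run converges to a local minimizer.

In contrast, at an index-$k$ point we have $\gamma\ge\pi^2(2k+1)-2$. The
modified scheme with $\sigma=1/2$ and any $\tau\ge10^{-1}$ therefore converges
locally to that point, with asymptotic factor at most $2/3$ for all $k$ and $d$.

\begin{table}[ht]
\centering
\caption{Index of the locally attracting critical points of (\ref{scheme}) in
Example 3, for any $d>k$.}
\label{tab}
\medskip
\begin{tabular}{ccccc}
\hline
$\tau$ & $10^{-1}$ & $10^{-2}$ & $10^{-3}$ & $10^{-4}$\\
\hline
index & $0$ & $\min\{k,2\}$ & $\min\{k,9\}$ & $\min\{k,31\}$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

For a symmetric negative semidefinite linear part of the force, the
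semi-implicit treatment replaces the local step restriction set by the largest
eigenvalue with one set by the target index. The condition
$1/\tau>(\lambda_k+\lambda_{k+1})/2+4\ell$ ensures local convergence to a
nondegenerate index-$k$ saddle point, and it is sharp up to a multiple of
$\ell$. Outside the transition windows, larger steps select the lower index
$\kappa(\tau)$. When such steps are used to build a solution landscape, the
index of each computed point should therefore be checked.

Several questions remain. The thresholds and asymptotic rates above do not
involve $\lambda_d$, but we have not estimated the size of the basins of
attraction. We have proved convergence from almost every initial value only in
the regime of Theorem \ref{descent}; in the other regimes our results identify
the limit of a run if it converges. Finally, the reflection also enters the
implicit solve in the unconstrained schemes of \cite{LuoSI,ZZZhu}, and we expect
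the inertia argument to yield similar thresholds there.

\end{document}
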